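# A relaxed inertial algorithm with strong convergence and accelerated rates for the possibly inconsistent split equality feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the split equality feasibility problem in Hilbert spaces when the two sets are level sets of continuous convex functions and a solution need not exist. We propose a relaxed inertial algorithm that uses half-spaces in place of these sets and has no parameter to tune. If the problem is consistent, the iterates converge strongly to the solution nearest to the starting point. If it is inconsistent, has a best approximate solution and satisfies a multiplier condition (Slater's condition suffices), they converge strongly to the nearest best approximate solution. In both cases the objective error and the constraint violation are $o(k^{-2})$, provided that the active constraints have Lipschitz gradients near the limit. Rates are also given for Hölder smooth and nonsmooth constraints, with a logarithmic factor in the inconsistent case. We need no operator norm, no summability condition on the inertia, and no boundedness of the subdifferentials on bounded sets.

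**Keywords:** Split equality feasibility problem, inconsistent problem, relaxed inertial algorithm, strong convergence, rate of convergence.

**2020 MSC:** 47J25, 65K05, 90C25.

## 1. Introduction

Consider real Hilbert spaces $H_1,H_2,H_3$, bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$, and nonempty closed convex sets $C\subset H_1$ and $Q\subset H_2$. The split equality feasibility problem (SEFP) of Moudafi [16] asks for

$$x\in C,\ y\in Q\quad\text{with}\quad Ax=By. \tag{1.1}$$

The choice $B=I$ gives the split feasibility problem of Censor and Elfving [6]. The sets are often given as

$$C=\{x\in H_1\mid c(x)\le0\},\qquad Q=\{y\in H_2\mid q(y)\le 0\}, \tag{1.2}$$

with convex functions $c$ and $q$, and projecting onto them is expensive. Relaxed methods, which go back to Fukushima [9] and Yang [23], project instead onto half-spaces $C_k\supset C$ and $Q_k\supset Q$ obtained by linearizing $c$ and $q$.

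Write $w=(x,y)$ and $Gw=Ax-By$. Li, Kao and Che [14] studied the relaxed inertial iteration

$$\begin{cases}u^k=w^k+\theta_k(w^k-w^{k-1}),\\ w^{k+1}=P_{C_k\times Q_k}(u^k-\gamma_kG^*Gu^k),\end{cases}\tag{1.3}$$

where the linearizations are taken at $w^k$, and $\gamma_k\ge\epsilon>0$ is chosen without operator norms. Their main result [14, Theorem 3.2] gives weak convergence. It assumes that (1.1) has a solution, that $\partial c$ and $\partial q$ are bounded on bounded sets, and that $\theta_k\le\theta<1$ is small enough to make the inertial terms summable. Related papers on split problems treat other stepsize rules [24], alternated inertia [20], strong convergence without a summability rule [19], and linear rates under regularity assumptions [21]. These papers also concern consistent problems.

Consistency can rarely be checked in advance. When it fails, it is natural to look for a *best approximate solution*, that is, a solution of

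$$\min\Big\{\tfrac12\|Ax-By\|^2\ \Big|\ x\in C,\ y\in Q\Big\}. \tag{1.4}$$

Methods with exact projections handle this case, as Byrne [5] showed for the CQ algorithm. Iteration (1.3) does not: in Example 4.1 it diverges from every starting point.

The closest results for (1.4) come from optimization. Bello Cruz and Díaz Millán [4] obtained weak convergence of a relaxed projection method for monotone variational inequalities. For smooth problems in $\mathbb R^n$ with a KKT point, Zhang and Lan [25] obtained the rate $O(k^{-2})$ with linearized constraints. Their method needs either the smoothness constant of the optimal Lagrangian or a bounded domain. Deng, Lan and Lin [7] obtained optimal complexity bounds for Hölder smooth problems in $\mathbb R^n$. They need either the optimal value, which is known for consistent problems, or a bounded domain and nested loops. Lin and Zhang [15] assume quadratic growth. Finally, vanishing Tikhonov regularization has been used to combine fast rates with strong convergence [1, 11, 26]. Those algorithms use a Lipschitz constant of the gradient, and they do not work with linearized constraints.

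In this paper we replace (1.3) by a different relaxed inertial iteration, which uses the same kind of information. For arbitrary continuous convex $c$ and $q$ we prove the following.

- If (1.1) is consistent, the iterates converge strongly to the nearest solution and $\|Ax^k-By^k\|=o(1/k)$. This strengthens the conclusion of [14, Theorem 3.2] under weaker hypotheses on the problem.
- If (1.1) is inconsistent, a multiplier condition holds and (1.4) has a solution, the iterates converge strongly to the nearest solution of (1.4). The objective error and the constraint violation are $o(k^{-(1+3\nu)/2}(\ln k)^{1-\nu})$ when the active constraints have $\nu$-Hölder gradients near the limit. The case $\nu=0$ requires no smoothness, and $\nu=1$ gives $o(k^{-2})$.
- If (1.4) has no solution, the norms of the iterates tend to infinity.

The algorithm is not told which case occurs. To our knowledge, strong convergence at an accelerated rate was not previously available for inconsistent problems with half-space relaxations.

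Several ingredients are borrowed. Accelerated steps with linearized constraints appear in [7, 13, 25]. The aggregate affine minorant is Kiwiel's device [12], and it plays the role of Haugazeau's half-space [10]. A descent test with a tolerance is used by Nesterov [18], and normalization by accumulated squares is familiar from [8]. Extra damping as a source of little-$o$ rates is due to Attouch and Peypouquet [2]. The main new element is the acceptance test (3.4). It adapts to an unknown multiplier without slowing the residual on consistent problems.

Section 2 fixes notation and collects auxiliary facts. Section 3 contains the algorithm and the two convergence theorems, and Section 4 gives examples.

## 2. Preliminaries

We write $t_+=\max\{t,0\}$. The metric projection $P_\Omega$ onto a nonempty closed convex set $\Omega$ is nonexpansive and satisfies

$$\langle P_\Omega a-a,\ w-P_\Omega a\rangle\ge0,\qquad\forall w\in\Omega. \tag{2.1}$$

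A continuous convex function on a Hilbert space is weakly lower semicontinuous, locally Lipschitz and everywhere subdifferentiable. Conversely, a finite convex function that is subdifferentiable everywhere, as assumed in [14], is continuous. See [3] for these facts.

**Definition 2.1.** Let $\nu\in[0,1]$. A continuous convex function $c$ is *$\nu$-smooth at $x^*$* if there are a neighborhood $U$ of $x^*$ and $L>0$ such that

$$c(x')\le c(x)+\langle\xi,x'-x\rangle+L\|x'-x\|^{1+\nu},\qquad\forall x,x'\in U,\ \xi\in\partial c(x).$$

This holds if $\nabla c$ is $\nu$-Hölder continuous near $x^*$. By local Lipschitz continuity, every continuous convex function is $0$-smooth at every point.

**Lemma 2.2** ([22]). *Let $\mu_k\ge0$ satisfy $\mu_{k+1}\le(1-\lambda_k)\mu_k+\lambda_k\zeta_k+\epsilon_k$, where $\lambda_k\in[0,1]$, $\sum\lambda_k=\infty$, $\limsup\zeta_k\le0$, $\epsilon_k\ge0$ and $\sum\epsilon_k<\infty$. Then $\mu_k\to0$.*

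Let $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ be continuous and convex, and let the sets (1.2) be nonempty. On $H=H_1\times H_2$ put

$$S=C\times Q,\qquad f(w)=\tfrac12\|Gw\|^2,\qquad\varphi(w)=\max\{c(x),q(y),0\}.$$

Let $v$ be the element of least norm in the closure of $G(S)$. Then $f_*:=\inf_Sf=\frac12\|v\|^2$. The solution sets of (1.1) and (1.4) are

$$\Gamma=\{w\in S\mid Gw=0\},\qquad\Gamma_*=\{w\in S\mid Gw=v\}.$$

Both are closed and convex, and $\Gamma_*=\Gamma$ whenever $\Gamma\ne\emptyset$.

**Definition 2.3.** The *multiplier condition* holds if there is $\Lambda\ge0$ with

$$f(w)+\Lambda\varphi(w)\ge f_*,\qquad\forall w\in H. \tag{2.2}$$

**Lemma 2.4.** *The multiplier condition holds in each of the following cases:*

(a) *$v=0$, in particular $\Gamma\neq\emptyset$;*

(b) *$c(\hat x)<0$ and $q(\hat y)<0$ for some $\hat w=(\hat x,\hat y)$;*

(c) *for some $K>0$, $\operatorname{dist}(w,S)\le K\varphi(w)$ for all $w$ near a point $w^*\in\Gamma_*$.*

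*Moreover, (2.2) implies*

$$f(w)+\Lambda\varphi(w)-f_*\ge\tfrac12\|Gw-v\|^2,\qquad\forall w\in H. \tag{2.3}$$

*Proof.* In case (a), take $\Lambda=0$. In case (b), put $\delta=-\max\{c(\hat x),q(\hat y)\}$. The point $(\delta w+\varphi(w)\hat w)/(\delta+\varphi(w))$ lies in $S$. Convexity of $f$ then gives (2.2) with $\Lambda=(f(\hat w)-f_*)/\delta$.

In case (c), let $L$ be a Lipschitz constant of $f$ on a ball around $w^*$. Near $w^*$ we have $f_*\le f(P_Sw)\le f(w)+LK\varphi(w)$. So $w^*$ is a local, hence global, minimizer of the convex function $f+LK\varphi$.

To prove (2.3), choose $w_n\in S$ with $Gw_n\to v$, and let $\lambda\in(0,1)$. Applying (2.2) at $\lambda w+(1-\lambda)w_n$ gives

$$f_*\le\lambda\big(f(w)+\Lambda\varphi(w)\big)+(1-\lambda)f(w_n)-\tfrac12\lambda(1-\lambda)\|Gw-Gw_n\|^2.$$

Let $n\to\infty$, subtract $f_*$, divide by $\lambda$, and let $\lambda\to0$. $\square$

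## 3. Main results

In this section $c$ and $q$ are continuous and convex, and $C$ and $Q$ are nonempty. Any further hypothesis is stated where it is used.

**Algorithm 3.1.**

*Initialization:* Choose $a\in H$. Set $w^0=z^0=a$, $s_0=b_0=0$ and $t_0=\gamma_0=1$.

*Iterative step:* For $k\ge0$, put

$$\alpha_k=\frac{\gamma_k}{\sqrt{t_k}},\qquad\bar t_k=\frac{t_k}{1-\alpha_k/2},\qquad u^k=(u_1^k,u_2^k)=(1-\alpha_k)w^k+\alpha_kz^k.$$

Choose any $\xi^k\in\partial c(u_1^k)$ and $\eta^k\in\partial q(u^k_2)$, and define

$$C_k=\{x\mid c(u_1^k)+\langle\xi^k,x-u_1^k\rangle\le0\},\qquad Q_k=\{y\mid q(u_2^k)+\langle\eta^k,y-u_2^k\rangle\le0\}, \tag{3.1}$$

$$\ell_k(z)=f(u^k)+\langle G^*Gu^k,z-u^k\rangle,\qquad m_k(z)=s_k+\frac{\langle a-z^k,z-z^k\rangle}{t_k}. \tag{3.2}$$

With $F_k=\max\{0,\ell_k,m_k\}$, compute

$$\begin{cases}\bar z^k=\operatorname{argmin}\big\{\tfrac12\|z-a\|^2+\bar t_kF_k(z)\ \big|\ z\in C_k\times Q_k\big\},\\ \bar w^k=(1-\alpha_k)w^k+\alpha_k\bar z^k.\end{cases}\tag{3.3}$$

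Let $\bar V_k$ be the minimum value in (3.3), and put

$$\bar s_k=F_k(\bar z^k),\qquad\bar d_k=\tfrac12\|\bar z^k-z^k\|^2,\qquad\bar\tau_k=\frac{\alpha_k}{(1+\ln\bar t_k)^2},$$

$$\bar g_k=\tfrac12\|G(\bar w^k-u^k)\|^2,\qquad\bar e_k=\big(\varphi(\bar w^k)-(1-\alpha_k)\varphi(w^k)\big)_+.$$

If

$$(1+b_k+\bar d_k)\big(\bar t_k\bar g_k+(1+\bar V_k)\bar e_k\big)\le\bar d_k+\bar\tau_k, \tag{3.4}$$

*accept* the step and set

$$(w^{k+1},z^{k+1},s_{k+1},t_{k+1},b_{k+1},\gamma_{k+1})=(\bar w^k,\bar z^k,\bar s_k,\bar t_k,b_k+\bar d_k,\gamma_k).$$

Otherwise *reject* it: set $\gamma_{k+1}=\gamma_k/2$ and leave the other five quantities unchanged.

Since $S\subset C_k\times Q_k$, problem (3.3) has a unique solution. The vector $\bar z^k-a$ lies in the span of $(\xi^k,0)$, $(0,\eta^k)$, $G^*Gu^k$ and $z^k-a$. So (3.3) reduces to a quadratic program with at most five variables and five linear constraints. If $Gw^k$ and $Gz^k$ are stored, a step costs one product with each of $A,B,A^*,B^*$, and one subgradient and two values of each of $c,q$. The index $k$ counts rejected steps as well as accepted ones.

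The method is inertial. If step $k-1$ was accepted, then

$$u^k=w^k+\theta_k(w^k-w^{k-1}),\qquad\theta_k=(1-\alpha_{k-1})\sqrt{1-\alpha_{k-1}/2}.$$

We shall see that $\alpha_k\to0$, so these coefficients tend to $1$.

Our first theorem describes the limiting behavior of the algorithm. Put $V_k=\frac12\|z^k-a\|^2+t_ks_k$.

**Theorem 3.2.** *The sequence $w^k=(x^k,y^k)$ generated by Algorithm 3.1 has the following properties.*

(i) *$\varphi(w^k)\to0$ and $\limsup\|Ax^k-By^k\|\le\|v\|$. Every weak cluster point of $\{w^k\}$ lies in $\Gamma_*$. If $\Gamma_*=\emptyset$, then $\|w^k\|\to\infty$.*

(ii) *If the multiplier condition holds, then $Ax^k-By^k\to v$ strongly.*

(iii) *If the multiplier condition holds and $\Gamma_*\ne\emptyset$, then $w^k\to P_{\Gamma_*}a$ strongly. In particular, $w^k\to P_\Gamma a$ strongly whenever (1.1) has a solution.*

(iv) *$\{V_k\}$ is nondecreasing and tends to $\frac12\operatorname{dist}(a,\Gamma)^2$, which is $+\infty$ if $\Gamma=\emptyset$.*

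*Proof.* Let $d_k,\tau_k,g_k,e_k$ equal the corresponding barred quantities if step $k$ is accepted, and $0$ otherwise. Put $\beta_k=1-t_k/t_{k+1}$, so that $\beta_k=\alpha_k/2$ for an accepted step and $\beta_k=0$ for a rejected one. For every $k$ we have $t_k\ge1$, $0<\alpha_k\le1$, $\bar t_k\le2t_k$, $s_k\ge0$, and

$$w^{k+1}=(1-2\beta_k)w^k+2\beta_kz^{k+1},\qquad\beta_k\le\ln\frac{t_{k+1}}{t_k}\le2\beta_k. \tag{3.5}$$

In particular, $w^k$ is a convex combination of $z^0,\dots,z^k$.

*Step 1. Basic inequalities.* Expanding the square gives

$$\tfrac12\|z-a\|^2+t_km_k(z)=V_k+\tfrac12\|z-z^k\|^2,\qquad\forall z\in H. \tag{3.6}$$

We claim that for all $w\in S$,

$$V_k+\tfrac12\|w-z^k\|^2\le\tfrac12\|w-a\|^2+t_kf(w), \tag{3.7}$$

$$\bar V_k+\tfrac12\|w-\bar z^k\|^2\le\tfrac12\|w-a\|^2+\bar t_kf(w). \tag{3.8}$$

By (3.6), inequality (3.7) says that $m_k\le f$ on $S$. This is true for $k=0$, since $m_0=0$. If it is true for $k$, then $F_k\le f$ on $S$, and strong convexity in (3.3) gives (3.8). Inequality (3.7) for $k+1$ is then either (3.8) or (3.7) for $k$. This proves the claim.

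Since $\bar s_k\ge m_k(\bar z^k)$, identity (3.6) yields

$$\bar V_k\ge V_k+\bar d_k+(\bar t_k-t_k)\bar s_k. \tag{3.9}$$

Consequently

$$r_k:=V_{k+1}-V_k-\beta_kt_{k+1}s_{k+1}\ge d_k. \tag{3.10}$$

Thus $\{V_k\}$ is nondecreasing, $b_k\le V_k$, and $b_k+\bar d_k\le\bar V_k$.

We have $f(\bar w^k)=\ell_k(\bar w^k)+\bar g_k$, $\ell_k(w^k)\le f(w^k)$ and $\ell_k(\bar z^k)\le\bar s_k$. Together with the definition of $\bar e_k$, this gives

$$f(w^{k+1})\le(1-2\beta_k)f(w^k)+2\beta_ks_{k+1}+g_k, \tag{3.11}$$

$$\varphi(w^{k+1})\le(1-2\beta_k)\varphi(w^k)+e_k. \tag{3.12}$$

The test (3.4) ensures that

$$t_{k+1}g_k+(1+V_{k+1})e_k\le\pi_k:=\frac{d_k+\tau_k}{1+b_{k+1}}. \tag{3.13}$$

By (3.5), $\tau_k\le\frac2{1+\ln t_k}-\frac2{1+\ln t_{k+1}}$, so $\sum\tau_k\le2$. Since $d_k=b_{k+1}-b_k$, comparison with the integrals of $(1+b)^{-1}$ and $(1+b)^{-2}$ gives

$$\sum_{j<k}\pi_j\le\ln(1+b_k)+2,\qquad\sum_{k=0}^\infty\frac{\pi_k}{1+b_{k+1}}\le3. \tag{3.14}$$

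By (3.7) at a fixed point of $S$, there is $K_0$ with $1+b_k\le1+V_k\le K_0t_k$ for all $k$. Hence (3.13) and (3.14) imply

$$\sum_{k=0}^\infty e_k<\infty,\qquad\sum_{k=0}^\infty g_k<\infty. \tag{3.15}$$

Finally, multiply (3.11) by $t_{k+1}$. Using (3.10) and $t_{k+1}g_k\le d_k+\tau_k$, we get

$$t_{k+1}f(w^{k+1})\le t_kf(w^k)+2(V_{k+1}-V_k)+\tau_k.$$

Summation gives

$$t_kf(w^k)\le f(a)+2V_k+2. \tag{3.16}$$

*Step 2. A criterion for acceptance.* Let $\nu\in[0,1]$, $p=(1+3\nu)/2$ and $\kappa\in\{0,1\}$. Suppose that at step $k$,

$$1+b_k+\bar d_k\le K,\qquad1+\bar V_k\le Kt_k^\kappa,\qquad\bar e_k\le L\|\bar w^k-u^k\|^{1+\nu}. \tag{3.17}$$

We show that the step is accepted if

$$4K\|G\|^2\gamma_k^2\le1\quad\text{and}\quad8K^2L\,\gamma_k^p\,t_k^{\kappa-p/2}(1+\ln t_k)^{1-\nu}\le1. \tag{3.18}$$

Note that $\|\bar w^k-u^k\|^2=2\alpha_k^2\bar d_k$. The first inequality in (3.18) gives

$$K\bar t_k\bar g_k\le2K\|G\|^2\gamma_k^2\bar d_k\le\bar d_k/2.$$

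Since $1+\ln\bar t_k\le2(1+\ln t_k)$, we have $\bar\tau_k^{(1-\nu)/2}\ge\frac12\alpha_k^{(1-\nu)/2}(1+\ln t_k)^{-(1-\nu)}$. The second inequality in (3.18) and the weighted arithmetic-geometric mean inequality now give

$$K(1+\bar V_k)\bar e_k\le4K^2L\,t_k^\kappa\alpha_k^{1+\nu}\Big(\frac{\bar d_k}2\Big)^{\frac{1+\nu}2}\le\Big(\frac{\bar d_k}2\Big)^{\frac{1+\nu}2}\bar\tau_k^{\frac{1-\nu}2}\le\frac{\bar d_k}2+\bar\tau_k.$$

Adding the two estimates proves (3.4).

We also record when the last condition in (3.17) holds. Suppose that $u^k$ and $\bar w^k=(\bar x^k,\bar y^k)$ converge to the same point $(x^*,y^*)$. Suppose also that each of $c,q$ is either negative or $\nu$-smooth at the corresponding component of this point. The linearization of $c$ in (3.1) is at most $\varphi(w^k)$ at $x^k$, and at most $0$ at the first component of $\bar z^k$. So if $c$ is $\nu$-smooth at $x^*$, then for large $k$,

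$$c(\bar x^k)\le(1-\alpha_k)\varphi(w^k)+L\|\bar w^k-u^k\|^{1+\nu}.$$

If $c(x^*)<0$, this inequality is trivial for large $k$. The same applies to $q$. Hence the last condition in (3.17) holds for some $L$ and all large $k$. For $\nu=0$ the assumption on $c$ and $q$ is automatic.

*Step 3. $t_k\to\infty$.* Suppose that the nondecreasing sequence $\{t_k\}$ is bounded. An accepted step increases $t_k$ by at least $\gamma_k/2$. So there must be infinitely many rejections, and $\alpha_k\le\gamma_k\to0$.

By (3.8), $\{\bar V_k\}$ is bounded. Therefore $\{b_k+\bar d_k\}$, $\{\bar z^k\}$, $\{z^k\}$ and $\{w^k\}$ are bounded. By (3.5), $\sum\beta_k<\infty$, so $\sum\|w^{k+1}-w^k\|<\infty$. Thus $w^k$ converges strongly, and $u^k$ and $\bar w^k$ have the same limit.

By Step 2, (3.17) holds for large $k$ with $\nu=\kappa=0$ and fixed $K,L$. Since $\gamma_k\to0$, so does (3.18). All late steps are therefore accepted, a contradiction. We conclude that

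$$t_k\to\infty,\qquad\alpha_k\to0,\qquad\sum_{k=0}^\infty\beta_k=\infty. \tag{3.19}$$

*Step 4. Proof of (i) and (ii).* By (3.12), (3.15), (3.19) and Lemma 2.2, $\varphi(w^k)\to0$. For every $w\in S$, (3.7) gives $s_k\le f(w)+\|w-a\|^2/(2t_k)$. Hence $\limsup s_k\le f_*$. By (3.11), Lemma 2.2 applies to $\mu_k=(f(w^k)-f_*)_+$ with $\zeta_k=(s_{k+1}-f_*)_+$, and it yields $\limsup f(w^k)\le f_*$.

Since $f$ and $\varphi$ are weakly lower semicontinuous, every weak cluster point of $\{w^k\}$ lies in $\Gamma_*$. If $\Gamma_*=\emptyset$, then $\{w^k\}$ has no bounded subsequence. This proves (i). Assertion (ii) follows from (i) and (2.3).

*Step 5. An energy estimate.* Assume the hypotheses of (iii), and put $w^*=P_{\Gamma_*}a$ and $R=\|w^*-a\|$. If $f_*=0$, take $\Lambda=0$. If $f_*>0$, take $\Lambda\ge1$ so large that (2.2) also holds with $\Lambda-1$ in place of $\Lambda$.

When $f_*>0$, assertion (ii) and (3.16) give $\liminf V_k/t_k\ge f_*/2>0$. So in both cases there is $K_1\ge1$ with $\Lambda t_k\le K_1(1+V_k)$ for all $k$. By (3.13),

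$$t_{k+1}(g_k+\Lambda e_k)\le K_1\pi_k. \tag{3.20}$$

Define

$$h_k=t_k\big(f(w^k)+\Lambda\varphi(w^k)-f_*\big),\qquad D_k=\tfrac12R^2+t_kf_*-V_k,\qquad\sigma_k=t_k(s_k-f_*).$$

By (2.2) and (3.7),

$$h_k\ge0,\qquad D_k\ge\tfrac12\|z^k-w^*\|^2. \tag{3.21}$$

Since $1-2\beta_k\le(1-\beta_k)^2$, inequalities (3.11), (3.12) and (3.20) give

$$h_{k+1}\le(1-\beta_k)h_k+2\beta_k\sigma_{k+1}+K_1\pi_k.$$

The definition of $r_k$ gives

$$D_{k+1}=D_k-\beta_k\sigma_{k+1}-r_k. \tag{3.22}$$

Hence $E_k=2D_k+h_k\ge0$ satisfies

$$E_{k+1}+\beta_kh_k+2r_k\le E_k+K_1\pi_k. \tag{3.23}$$

Summing (3.23) and using (3.10) and (3.14), we obtain

$$2b_k\le E_0+K_1\ln(1+b_k)+2K_1.$$

So $\{b_k\}$ is bounded, and $\sum\pi_k<\infty$ by (3.14). Returning to (3.23), we find that $E_k$ converges to some $E_\infty\ge0$ and that

$$\sum_{k=0}^\infty\beta_kh_k<\infty,\qquad\sum_{k=0}^\infty d_k\le\sum_{k=0}^\infty r_k<\infty. \tag{3.24}$$

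By (3.21), $\{z^k\}$ and $\{w^k\}$ are bounded.

*Step 6. Proof of (iii).* We show that $E_\infty=0$. The sequence $\rho_k=\langle w^*-a,w^k-w^*\rangle$ is bounded, and $\liminf\rho_k\ge0$ by (i) and (2.1). Moreover,

$$\sigma_k=\tfrac12R^2-\tfrac12\|z^k-a\|^2-D_k\le-\langle w^*-a,z^k-w^*\rangle-D_k. \tag{3.25}$$

In particular $\{\sigma_k\}$ is bounded, so $D_{k+1}-D_k\to0$ by (3.19), (3.22) and (3.24). From (3.5),

$$2\beta_k\langle w^*-a,z^{k+1}-w^*\rangle=\rho_{k+1}-\rho_k+2\beta_k\rho_k.$$

Combining this identity with (3.22), and with (3.25) at index $k+1$, gives

$$\beta_k(D_{k+1}+\rho_k)\le D_{k+1}-D_k+r_k-\tfrac12(\rho_{k+1}-\rho_k).$$

Together with (3.24), this shows that the partial sums of $\sum\beta_k(D_{k+1}+\frac12h_k+\rho_k)$ are bounded above. On the other hand, $D_{k+1}+\frac12h_k\to\frac12E_\infty$, $\liminf\rho_k\ge0$ and $\sum\beta_k=\infty$. Therefore $E_\infty=0$, that is,

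$$D_k\to0,\qquad h_k\to0. \tag{3.26}$$

By (3.21), $z^k\to w^*$. By (3.5) and Lemma 2.2 with $\mu_k=\|w^k-w^*\|$, also $w^k\to w^*$. The last statement of (iii) follows from Lemma 2.4(a).

*Step 7. Proof of (iv).* Monotonicity was proved in Step 1. If $\Gamma\ne\emptyset$, then $V_k=\frac12R^2-D_k\to\frac12R^2$. Conversely, suppose that $\{V_k\}$ is bounded. Then $\{z^k\}$ and $\{w^k\}$ are bounded, and $f(w^k)\to0$ by (3.16). Since $\varphi(w^k)\to0$, any weak cluster point of $\{w^k\}$ lies in $\Gamma$. Thus $V_k\to\infty$ when $\Gamma=\emptyset$. $\square$

We turn to the speed of convergence. Smoothness is required only of the active constraints, and only near the limit.

**Theorem 3.3.** *Assume that the multiplier condition holds and $\Gamma_*\ne\emptyset$, and let $w^*=(x^*,y^*)=P_{\Gamma_*}a$. Let $\nu\in[0,1]$ and $p=(1+3\nu)/2$. Suppose that $c$ is negative or $\nu$-smooth at $x^*$, and that $q$ is negative or $\nu$-smooth at $y^*$; for $\nu=0$ this is no restriction. Then Algorithm 3.1 satisfies the following estimates.*

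(i) *If $\Gamma\ne\emptyset$, then only finitely many steps are rejected, and*

$$\|Ax^k-By^k\|=o(k^{-1}),\qquad\varphi(w^k)=o(k^{-p}).$$

(ii) *If $\Gamma=\emptyset$, then*

$$|f(w^k)-f_*|+\|Ax^k-By^k-v\|^2+\varphi(w^k)=o\big(k^{-p}(\ln k)^{1-\nu}\big).$$

*At most $O(\ln k)$ of the first $k$ steps are rejected. For $\nu=1$ the bound is $o(k^{-2})$, and only finitely many steps are rejected.*

*Proof.* We keep the notation of the previous proof. We first show that the trial points converge, including the rejected ones. Put $\bar D_k=\frac12R^2+\bar t_kf_*-\bar V_k$. By (3.8), $\bar D_k\ge\frac12\|\bar z^k-w^*\|^2$, so $\frac12\|\bar z^k-a\|^2\le2\bar D_k+R^2$. Since $\bar t_k-t_k=\alpha_k\bar t_k/2$, inequality (3.9) gives

$$\begin{aligned}\bar D_k+\bar d_k&\le D_k+\frac{\alpha_k}2\bar t_k(f_*-\bar s_k)\\&=D_k+\frac{\alpha_k}2\Big(\bar D_k+\tfrac12\|\bar z^k-a\|^2-\tfrac12R^2\Big)\le D_k+\frac{\alpha_k}2(3\bar D_k+R^2).\end{aligned}$$

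As $\alpha_k\to0$ and $D_k\to0$, it follows that $\bar D_k\to0$ and $\bar d_k\to0$. Hence $\bar z^k$, $\bar w^k$ and $u^k$ all converge to $w^*$.

The sequence $\{b_k\}$ is bounded, and $\bar V_k\le\frac12R^2+2t_kf_*$. By Step 2, (3.17) therefore holds for all large $k$ with fixed $K$ and $L$. We may take $\kappa=0$ if $\Gamma\ne\emptyset$, and $\kappa=1$ if $\Gamma=\emptyset$. This is true both for the given $\nu$ and for $\nu=0$.

We shall also use two elementary bounds:

$$t_k\le(k+1)^2,\qquad\bar t_k^{\,\lambda}\ge t_k^\lambda(1+\alpha_k/4)\quad\text{for }\lambda\ge\tfrac12. \tag{3.27}$$

The first follows from $\bar t_k\le t_k+\sqrt{t_k}$, and the second from $(1-\alpha/2)^{-1/2}\ge1+\alpha/4$.

(i) Apply Step 2 with $\kappa=0$ and $\nu=0$. The second inequality in (3.18) holds for large $k$, because $t^{-1/4}(1+\ln t)\to0$ as $t\to\infty$. A late step can thus be rejected only if $4K\|G\|^2\gamma_k^2>1$, and this happens for only finitely many rejected steps. So $\gamma_k$ is eventually equal to a constant $\gamma>0$.

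By (3.27), $\sqrt{t_{k+1}}\ge\sqrt{t_k}+\gamma/4$ for large $k$. Hence $t_k$ has exact order $k^2$, and $\alpha_k=O(1/k)$. Since $t_kf(w^k)=h_k\to0$, we get $\|Gw^k\|=o(1/k)$.

Now use (3.17) with the given $\nu$. It yields $e_k=O\big(k^{-1-\nu}d_k^{(1+\nu)/2}\big)$ for large $k$. From (3.12),

$$t_{k+1}^2\varphi(w^{k+1})\le t_k^2\varphi(w^k)+t_{k+1}^2e_k,$$

and therefore

$$k^4\varphi(w^k)=O\Big(1+\sum_{j=1}^kj^{3-\nu}d_j^{(1+\nu)/2}\Big).$$

By (3.24) and Kronecker's lemma, $\sum_{j=1}^kjd_j=o(k)$. Hölder's inequality gives

$$\sum_{j=1}^kj^{3-\nu}d_j^{\frac{1+\nu}2}\le k^{\frac{5-3\nu}2}\,k^{\frac{1-\nu}2}\Big(\sum_{j=1}^kjd_j\Big)^{\frac{1+\nu}2}=o(k^{4-p}).$$

Thus $\varphi(w^k)=o(k^{-p})$.

(ii) Here $f_*>0$. Since $p\le2$, the function

$$\psi(t)=t^{1/2-1/p}(1+\ln t)^{-(1-\nu)/p}$$

is nonincreasing on $[1,\infty)$ and at most $1$. By Step 2 with $\kappa=1$, there are $N$ and $\hat\gamma>0$ such that step $k\ge N$ is accepted whenever $\gamma_k\le\hat\gamma\psi(t_k)$. Put $\gamma'=\min\{\gamma_N,\hat\gamma/2\}$. Induction on $k$ gives

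$$\gamma_k\ge\gamma'\psi(t_k),\qquad\forall k\ge N. \tag{3.28}$$

The number of rejections before step $k$ is $\log_2(1/\gamma_k)$. By (3.27) and (3.28) it is $O(\ln k)$. For $\nu=1$ it is bounded, because then $\psi\equiv1$.

For each accepted step $j$ with $N\le j<k$, (3.27) and (3.28) give

$$t_{j+1}^{1/p}-t_j^{1/p}\ge\tfrac14\gamma_jt_j^{1/p-1/2}\ge\tfrac14\gamma'\big(1+2\ln(k+1)\big)^{-(1-\nu)/p}.$$

There are $k-O(\ln k)$ such steps. Summing over them, we obtain

$$1/t_k=O\big(k^{-p}(\ln k)^{1-\nu}\big). \tag{3.29}$$

By the choice of $\Lambda$ in Step 5 and by (2.3),

$$\tfrac12\|Gw^k-v\|^2+\varphi(w^k)\le h_k/t_k,\qquad|f(w^k)-f_*|\le(1+\Lambda)h_k/t_k.$$

Since $h_k\to0$ by (3.26), the assertion follows from (3.29). $\square$

**Remark 3.4.** The exponent $(1+3\nu)/2$ is the one in the classical worst-case bounds for first-order minimization of convex functions with $\nu$-Hölder gradients [17, 18]. The estimates of Theorem 3.3 are asymptotic for each fixed problem, and we do not claim that they are uniform over a class of problems. We have not removed the logarithm in part (ii) for $\nu<1$.

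**Remark 3.5.** The multiplier condition can fail for an inconsistent problem. For instance, take $H_1=H_2=H_3=\mathbb R$, $A=B=I$, $c(x)=x^2$ and $q(y)=y+1$. At $w=(-\epsilon,-1)$ we have $f(w)-f_*=-\epsilon+\epsilon^2/2$ and $\varphi(w)=\epsilon^2$, so (2.2) holds for no $\Lambda$. For such problems only parts (i) and (iv) of Theorem 3.2 are asserted.

## 4. Examples

The following three problems lie outside the scope of [14, Theorem 3.2]. All statements about them are derived analytically; we report no numerical experiments.

**Example 4.1.** Let $H_1=\mathbb R^2$ and $H_2=H_3=\mathbb R$, and put

$$Ax=x_2,\qquad By=y,\qquad c(x)=1+|x_1|-x_2,\qquad q(y)=y.$$

Then $\Gamma=\emptyset$, $v=1$ and $\Gamma_*=\{((0,1),0)\}$. Let the subgradient returned for $c$ be $(1,-1)$ if $x_1\ge0$, and $(-1,-1)$ otherwise.

Iteration (1.3) diverges for all starting points, all $\theta_k\in[0,1)$ and all $\gamma_k\ge\epsilon>0$. Indeed, suppose that $w^k\to w^\infty$. Then $u^k\to w^\infty$. For some $\lambda_k\ge0$,

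$$x^{k+1}-u_1^k=-\gamma_k(Gu^k)\,(0,1)-\lambda_k(\pm1,-1),$$

and the left side tends to $0$. The first coordinate gives $\lambda_k\to0$, and then the second gives $Gw^\infty=0$. Since $w^{k+1}\in C_k\times Q_k$, we also have $c(x^k)\le\sqrt2\|x^{k+1}-x^k\|\to0$ and $y^{k+1}\le0$. Thus $w^\infty\in\Gamma$, a contradiction.

Lemma 2.4(b) applies to this problem. So Algorithm 3.1 converges to $((0,1),0)$, and the errors in Theorem 3.3(ii) are $o(k^{-1/2}\ln k)$.

**Example 4.2.** Let $H_1=H_2=H_3=\ell^2$, with standard basis $\{\mathbf e_n\}$, and put

$$A=B=\operatorname{diag}(1,\tfrac12,\tfrac13,\dots),\qquad c(x)=\sum_{n=1}^\infty x_n^{2n}-1,\qquad q(y)=\|y-3\mathbf e_1\|^2-1.$$

On any ball of radius $1/4$, all coordinates beyond a fixed index are at most $1/2$ in modulus. So the numbers $2n(2n-1)x_n^{2n-2}$ are uniformly bounded there, and $c$ is finite, convex and $1$-smooth at every point. However, $\|\nabla c(\mathbf e_n)\|=2n$, so $\partial c$ is unbounded on the unit ball.

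We have $x_1\le1$ on $C$ and $y_1\ge2$ on $Q$. It follows that $\Gamma=\emptyset$, $v=-\mathbf e_1$ and $\Gamma_*=\{(\mathbf e_1,2\mathbf e_1)\}$. Lemma 2.4(b) applies with $\hat w=(0,3\mathbf e_1)$. Hence Algorithm 3.1 converges in norm to $(\mathbf e_1,2\mathbf e_1)$, with

$$\|Ax^k-By^k+\mathbf e_1\|=o(k^{-1}),\qquad\varphi(w^k)=o(k^{-2}).$$

**Example 4.3.** In Example 4.1, replace $c$ by $c(x)=\exp(-x_1)-x_2$. Then $v=0$, but $\Gamma_*=\Gamma=\emptyset$. By Theorem 3.2, both $Ax^k-By^k$ and $\varphi(w^k)$ tend to $0$, while $\|w^k\|\to\infty$ and $V_k\to\infty$. The residuals alone would suggest that (1.1) is solvable, and the divergence of $V_k$ shows that it is not.
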